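\documentclass[letterpaper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Accelerated randomized dual proximal gradient:\\ almost sure $o(1/t^2)$ rate and convergence to the nearest multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of processors, driven by independent exponential timers, that minimize a sum of private costs. Each cost has a strongly convex part and a convex part, both possibly non-smooth. Notarnicola and Notarstefano gave an asynchronous dual proximal gradient for this problem, whose dual cost converges in probability. Its multipliers have in general a random limit. We propose an accelerated algorithm with the same number of local minimizations and proximal steps per iteration and with no iteration counter. After $t$ iterations, its dual gap and its squared primal error are almost surely $o(1/t^2)$. Its multipliers converge, almost surely and in mean square, to a deterministic point, namely the dual solution nearest to the initial condition. We also give a non-asymptotic bound, which is optimal for span methods up to an absolute constant. The analysis shows that an accelerated block-coordinate method tracks a Tikhonov path with integrable error when the regularization vanishes at the critical speed $1/t^2$.
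\end{abstract}

\section{Introduction}
\label{sec:intro}
In networked estimation and control, processors often have to agree on a decision while each of them knows only its own cost and constraints. Dual methods suit this situation, since they handle private constraints locally and also compute their prices, i.e., the Lagrange multipliers. When nodes wake up at random, one would like the decision to be found quickly and the prices to be independent of the order of the wake-ups.

Notarnicola and Notarstefano \cite{NN,NNj} introduced an asynchronous dual proximal gradient and identified it with the randomized block-coordinate method of \cite{RT}. Their main result, \cite[Theorem~4.2]{NN}, states that the dual gap is at most $\varepsilon$ with probability at least $1-\rho$ after some number $\bar t(\varepsilon,\rho)$ of iterations. For this block-coordinate method the expected gap is known to be $O(1/t)$ \cite{LX}, and in fact $o(1/t)$ \cite{LW,SV}. In \cite{SV} the iterates are shown to converge almost surely to a random minimizer.

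An expected gap of order $1/t^2$ is attained by the accelerated proximal coordinate methods of \cite{FR,QR}, whose coefficients depend on a global iteration counter. Dual, primal-dual and decentralized accelerated methods are studied in \cite{LL,NF,TL,HBM}. The continuized scheme of \cite{Even} replaces the counter by the elapsed time. It is analyzed for smooth costs, and its authors point out that the method of \cite{HBM} could be treated likewise. For smooth unconstrained problems, an almost sure $o(1/t^2)$ rate for a stochastic Nesterov method is proved in \cite{Hermant}. For deterministic accelerated methods, the $o(1/t^2)$ rate and the convergence of the iterates to some minimizer are established in \cite{CD,AP,JR,BFN}.

A prescribed minimizer can be selected by a vanishing Tikhonov term. In \cite{KY} this is done for a randomized block method, at a rate slower than $1/\sqrt t$. The combination with deterministic inertial dynamics is investigated in \cite{ACR,AL,ABCR}. There, a weight $t^{-r}$ with $r<2$ gives convergence to the least-norm minimizer and a gap of order $t^{-r}$, while $r=2$ appears as the critical case. Our algorithm borrows the coupling of two sequences from \cite{FR,QR}, the use of elapsed time from \cite{Even}, and a damping proportional to the square root of the Tikhonov weight from \cite{AL,ABCR}.

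We make two contributions. First, we prove that a continuized proximal block-coordinate method with the critical Tikhonov weight has both properties sought above. Its gap satisfies an explicit $O(1/t^2)$ bound, uniformly in time, and is $o(1/t^2)$ almost surely. Its iterates converge almost surely and in mean square to the projection of the initial point on the solution set. The order $1/t^2$ in expectation is what \cite{FR,Even} lead one to expect. To the best of our knowledge, the almost sure $o(1/t^2)$ rate is new for randomized block methods on composite problems, and so is convergence to a prescribed minimizer at an accelerated rate, even if a global counter is allowed. We claim no priority for the deterministic analogues. The key step is a comparison of the Tikhonov path at the weights $\eta$ and $3\eta$, which makes the tracking error integrable without any growth condition.

Second, we turn this method into a distributed algorithm for the problem of \cite{NN}, allowing timers with different rates. Each node measures its dual block in a norm fitted to its neighborhood. The block update still requires a single local proximal step, and the leading constant of the bound can be smaller by a factor of order $n$ than with scalar step-sizes.

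Section~\ref{sec:setup} describes the problem and the network, and Section~\ref{sec:dual} the dual problem. Section~\ref{sec:alg} contains the algorithm and the main theorem, and Section~\ref{sec:lower} a lower bound. The underlying block-coordinate method is analyzed in the Appendix.

\paragraph*{Notation}
The Euclidean norm is $|\cdot|$. We write $I_X$ for the indicator of a set $X$, $f^*(y)=\sup_x\{y^Tx-f(x)\}$ for the conjugate of $f$, and $\prox_{\alpha f}(v)=\argmin_x\{f(x)+|x-v|^2/(2\alpha)\}$. The unit mass at $v$ is $\delta_v$. A dot denotes a time derivative.

\section{Problem set-up and network model}
\label{sec:setup}
The problem to be solved is
\begin{equation}\label{eq:primal}
\min_{x\in\real^d}\ \sum_{i=1}^n \big(f_i(x)+g_i(x)\big).
\end{equation}
All the functions $f_i,g_i:\real^d\to\real\cup\{+\infty\}$ are proper, closed and convex, and $f_i$ is strongly convex with parameter $\sigma_i>0$.

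\begin{assumption}[Existence of multipliers]\label{ass:mult}
There is a point $x^\star$ with $0\in\sum_{i}\big(\partial f_i(x^\star)+\partial g_i(x^\star)\big)$.
\end{assumption}

The point $x^\star$ is then the unique solution of \eqref{eq:primal}. The assumption amounts to strong duality with a dual solution, which is also required in \cite{NN}. It holds if the relative interiors of the domains of all the $f_i$ and $g_i$ have a common point \cite[Theorem~23.8]{Rock}.

The nodes are the vertices of a connected undirected graph, and only node $i$ knows $f_i$ and $g_i$. Its neighbors form the set $\nbrs_i$, and we put $\bar\nbrs_i=\nbrs_i\cup\{i\}$. As in \cite{NN}, a node is \emph{idle} until its timer triggers, and while idle it can receive messages and answer requests. At a trigger it becomes \emph{awake}, updates its variables and draws a new waiting time. Computations and messages are instantaneous.

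\begin{assumption}[Exponential local timers]\label{ass:timers}
The timers start together and run at the same speed. All waiting times are independent, and those of node $i$ are exponential with a rate $\nu_i\ge1$ known to node $i$.
\end{assumption}

The condition $\nu_i\ge 1$ fixes the unit of time, and the model of \cite{NN} is the case $\nu_i=1$. A node obtains the elapsed time $\tau$ by adding its past waiting times to the reading of its timer. Our algorithm, unlike that of \cite{NN}, uses this information. It does not use $n$, any global property of the graph, or the number $t$ of triggers that have occurred in the network.

\section{Dual problem and local block updates}
\label{sec:dual}

\subsection{Dual problem derivation}
We work with the dual problem of \cite{NN}. Node $i$ has a copy $x_i$ of the decision variable. It owns a multiplier $\lambda_i^j$ for each constraint $x_i=x_j$, $j\in\nbrs_i$, and a multiplier $\mu_i$ for the constraint that $f_i$ and $g_i$ have the same argument. These form the block $y_i$ of the dual variable $y$. The components of any vector $s$ of the size of this block are written $s^j$, $j\in\nbrs_i$, and $s^\mu$, so that $y_i^j=\lambda_i^j$ and $y_i^\mu=\mu_i$. Let
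\begin{equation}\label{eq:x}
\xi_i(y)=\sum_{j\in\nbrs_i}(\lambda_i^j-\lambda_j^i)+\mu_i,
\qquad
x_i(y)=\argmin_x\big\{f_i(x)+\xi_i(y)^Tx\big\}.
\end{equation}
The dual problem, in minimization form, reads
\begin{equation}\label{eq:dual}
\min_y\ \Gamma(y)=F^*(y)+G^*(y),\qquad
F^*(y)=\sum_i f_i^*(-\xi_i(y)),\qquad G^*(y)=\sum_i g_i^*(\mu_i).
\end{equation}
We denote its optimal value by $\Gamma^\star$ and its set of minimizers by $Y^\star$. Recall that $f_i^*$ is finite, that its gradient is $(1/\sigma_i)$-Lipschitz, and that $x_i(y)=\nabla f_i^*(-\xi_i(y))$. The following fact is standard.

\begin{lemma}\label{lem:primal}
Under Assumption~\ref{ass:mult}, $Y^\star$ is nonempty and, for all $y$,
\[
\sum_i\frac{\sigma_i}{2}|x_i(y)-x^\star|^2\le\Gamma(y)-\Gamma^\star .
\]
\end{lemma}
\begin{proof}
Let $V$ be the optimal value of \eqref{eq:primal}. Strong convexity and Fenchel's inequality give
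\[
f_i(x^\star)+\xi_i(y)^Tx^\star+f_i^*(-\xi_i(y))\ge\tfrac{\sigma_i}{2}|x_i(y)-x^\star|^2,
\qquad g_i(x^\star)-\mu_i^Tx^\star+g_i^*(\mu_i)\ge0 .
\]
Since $\sum_i\xi_i(y)=\sum_i\mu_i$, summing yields $V+\Gamma(y)\ge\sum_i\frac{\sigma_i}{2}|x_i(y)-x^\star|^2$. Now take $a_i\in\partial f_i(x^\star)$ and $\mu_i\in\partial g_i(x^\star)$ with $\sum_i(a_i+\mu_i)=0$. As the graph is connected, the $\lambda_i^j$ can be chosen so that $\xi_i(y)=-a_i$ for all $i$. For this $y$ both left-hand sides above vanish. Hence $y\in Y^\star$ and $\Gamma^\star=-V$.
\end{proof}

The dual solution is not unique. Each edge carries two multipliers, and further freedom comes from cycles and from constraints known to several nodes.

\begin{remark}[Random limits]\label{rem:random}
Theorem~4.2 of \cite{NN} is worded as convergence in probability to a minimizer $y^\star$. It has to be read in terms of the cost, as in its displayed conclusion and in \cite{NNj}. Indeed, take two nodes with $f_1=\frac12(x-1)^2$, $f_2=\frac12(x+1)^2$, $g_i=0$, step-sizes $1/4$ and zero initial multipliers. The awake node $i$ adds $(x_i-x_j)/4$ to $\lambda_i^j$, which halves $x_1-x_2$. Thus the $t$-th trigger changes $\lambda_1^2+\lambda_2^1$ by $\pm2^{-t}$, with independent fair signs. The limit of this sum is uniformly distributed on $[-1,1]$.
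\end{remark}

\subsection{Block norms and local proximal step}
Adding $s$ to the block $y_i$ changes $\xi_j$ only for $j\in\bar\nbrs_i$, by the amounts
\[
w_j(s)=-s^j\quad(j\in\nbrs_i),\qquad w_i(s)=s^\mu+\sum_{j\in\nbrs_i}s^j .
\]
The map $s\mapsto w(s)$ is a linear bijection, with $s^\mu=\sum_{j\in\bar\nbrs_i}w_j(s)$. We can therefore define the inner-product norms
\begin{equation}\label{eq:norm}
\|s\|_i^2=\sum_{j\in\bar\nbrs_i}\frac{|w_j(s)|^2}{\sigma_j},
\qquad
\|y\|^2=\sum_{i=1}^n\frac{\|y_i\|_i^2}{\nu_i^2}.
\end{equation}
Let $U_is$ be the dual vector whose $i$-th block is $s$ and whose other blocks are zero.

\begin{lemma}\label{lem:smooth}
For all $y$, $i$ and $s$ we have $\nabla_iF^*(y)^Ts=-\sum_{j\in\bar\nbrs_i}x_j(y)^Tw_j(s)$ and
\[
F^*(y+U_is)\le F^*(y)+\nabla_iF^*(y)^Ts+\tfrac12\|s\|_i^2 .
\]
\end{lemma}
\begin{proof}
The identity is the chain rule. For the inequality, sum over $j\in\bar\nbrs_i$ the bounds
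$f_j^*(-\xi_j-w_j)\le f_j^*(-\xi_j)-x_j(y)^Tw_j+|w_j|^2/(2\sigma_j)$.
\end{proof}

\begin{lemma}\label{lem:step}
Fix $y$, a block vector $c$ and $\alpha>0$. Write $x_j=x_j(y)$ and
\[
\bar\sigma=\sum_{j\in\bar\nbrs_i}\sigma_j,\qquad
\bar x=\frac1{\bar\sigma}\sum_{j\in\bar\nbrs_i}\sigma_jx_j,\qquad
\hat x=\prox_{\frac{1}{\alpha\bar\sigma}g_i}\Big(\bar x+\frac{c^\mu}{\alpha\bar\sigma}\Big).
\]
The minimizer of $v\mapsto\nabla_iF^*(y)^Tv+g_i^*(v^\mu)+\frac1{2\alpha}\|v-c\|_i^2$ is
\begin{equation}\label{eq:step}
v^j=c^j+\alpha\sigma_j(\hat x-x_j)\quad(j\in\nbrs_i),\qquad v^\mu=c^\mu+\alpha\bar\sigma(\bar x-\hat x).
\end{equation}
\end{lemma}
\begin{proof}
In the variables $w=w(v-c)$ the function is, up to a constant,
\[
\sum_{j\in\bar\nbrs_i}\Big(\frac{|w_j|^2}{2\alpha\sigma_j}-x_j^Tw_j\Big)+g_i^*\Big(c^\mu+\sum_{j\in\bar\nbrs_i}w_j\Big).
\]
The point \eqref{eq:step} corresponds to $w_j=\alpha\sigma_j(x_j-\hat x)$ for $j\in\bar\nbrs_i$, so it is optimal provided that $\hat x\in\partial g_i^*(v^\mu)$. This is equivalent to $v^\mu\in\partial g_i(\hat x)$, the optimality condition that defines $\hat x$.
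\end{proof}

For $f_j=\frac{\sigma_j}{2}|x|^2$, $\alpha=1$ and $c=y_i$, the step \eqref{eq:step} is an exact block minimization, in the spirit of the distributed Dykstra method of \cite{Pang}.

\section{Accelerated asynchronous distributed dual proximal gradient}
\label{sec:alg}

\subsection{Algorithm description}
Fix an initial condition $y_0$ with $y_{0,i}^\mu\in\dom g_i^*$ for all $i$. Besides $y_i$, node $i$ keeps a second block $z_i$. All coefficients are derived from
\[
\theta(\tau)=\frac{6}{\tau+6},\qquad \theta_i(\tau)=\frac{\theta(\tau)}{\nu_i}\in(0,1].
\]
Between two triggers of node $i$, $z_i$ is constant and $\dot y_i=\theta\,(z_i-y_i)$. This motion needs no ongoing computation, since for $\tau'\le\tau$ in such an interval
\begin{equation}\label{eq:advance}
y_i(\tau)=z_i+\Big(\frac{\tau'+6}{\tau+6}\Big)^{6}\big(y_i(\tau')-z_i\big).
\end{equation}
We say that a node \emph{advances} when it applies \eqref{eq:advance} to its own block and to its copies of the neighbors' components. When awake, it performs on $z_i$ a long proximal step with a weak attraction towards $y_{0,i}$, and it passes a fraction $\theta_i$ of this step to $y_i$. The local rules are collected in Algorithm~\ref{alg:main}.

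\begin{algorithm}[ht]
\caption{Accelerated Asynchronous Distributed Dual Proximal Gradient (node $i$)}\label{alg:main}
\textbf{Processor states:} $y_i$, $z_i$, and copies of $(y_j^i,z_j^i)$ for $j\in\nbrs_i$.

\textbf{Initialization:} $y_i=z_i=y_{0,i}$; send $y_{0,i}^j$ and $\sigma_i$ to each $j\in\nbrs_i$; start the timer.

\textbf{Evolution:}

\quad\textit{IDLE:} on a request from $j$, advance, compute $x_i(y)$ by \eqref{eq:x} and send it to $j$;

\qquad on receiving $(y_j^i,z_j^i)$, overwrite the stored copy.

\quad\textit{AWAKE:} advance, compute $x_i(y)$, and request $x_j(y)$ from all $j\in\nbrs_i$;

\qquad let $z_i^+$ be the point \eqref{eq:step} for
\[
\alpha=\frac1{\theta_i(1+\theta_i)},\qquad c=\frac{z_i+\theta_i\,y_{0,i}}{1+\theta_i};
\]
\qquad set $y_i\leftarrow y_i+\theta_i(z_i^+-z_i)$ and then $z_i\leftarrow z_i^+$;

\qquad send $(y_i^j,z_i^j)$ to each $j\in\nbrs_i$, draw a new waiting time and return to \textit{IDLE}.
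\end{algorithm}

A trigger of node $i$ costs one proximal step on $g_i$ and one local minimization at each node of $\bar\nbrs_i$, as in \cite{NN}. Here the neighbors perform their minimization before the dual update instead of after it.

\subsection{Algorithm analysis}
The set $Y^\star$ is closed and convex, so we can define
\begin{equation}\label{eq:ystar}
y^\star=\argmin_{y\in Y^\star}\|y-y_0\|,\qquad R=\|y^\star-y_0\|,\qquad
\Delta(\tau)=\Gamma(y(\tau))-\Gamma^\star,\qquad\Delta_0=\Delta(0).
\end{equation}
The point $y^\star$ is deterministic. For $y_0=0$ it is the multiplier of least norm.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:mult} and~\ref{ass:timers} hold, and let $y(\tau)$ be generated by Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(i)] For all $\tau\ge0$,
\[
\E\,\Delta(\tau)\le 3R^2\,\theta(\tau)^2+\Delta_0\,\theta(\tau)^{9/2}.
\]
Moreover, for each $\rho\in(0,1)$, with probability at least $1-\rho$,
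\[
\Delta(\tau)\le\frac{3R^2+\Delta_0}{\rho}\,\theta(\tau)^2\qquad\text{for all }\tau\ge0 .
\]
\item[(ii)] As $\tau\to\infty$, $\tau^2\Delta(\tau)\to0$ almost surely and in mean.
\item[(iii)] As $\tau\to\infty$, $y(\tau)\to y^\star$ almost surely and in mean square.
\item[(iv)] Suppose that, for some $\gamma>0$ and $q\ge2$, we have $\Gamma(y)-\Gamma^\star\ge\gamma\dist(y,Y^\star)^q$ whenever $\|y-y_0\|\le R$, the distance being taken in $\|\cdot\|$. Then
\[
\E\,\Delta(\tau)=O\big(\tau^{-2q/(q-1)}\big),\qquad \E\|y(\tau)-y^\star\|^2=O\big(\tau^{-2/(q-1)}\big).
\]
\end{enumerate}
Every statement on $\Delta(\tau)$ also holds for the primal error $\sum_i\frac{\sigma_i}{2}|x_i(y(\tau))-x^\star|^2$.
\end{theorem}
\begin{proof}
Set $\Phi=F^*$ and $\psi_i(y_i)=g_i^*(\mu_i)$. By Lemmas~\ref{lem:primal} and~\ref{lem:smooth}, problem \eqref{eq:dual} satisfies Assumption~\ref{ass:app} of the Appendix. For the values of $\alpha$ and $c$ in Algorithm~\ref{alg:main}, the functions $\frac1{2\alpha}\|v-c\|_i^2$ and $\frac{\theta_i^2}2\|v-y_{0,i}\|_i^2+\frac{\theta_i}2\|v-z_i\|_i^2$ of $v$ differ by a constant. The stored copies are exact, because they follow \eqref{eq:advance} and are overwritten whenever their owner triggers. By Lemma~\ref{lem:step}, the network therefore runs the process \eqref{eq:flow}--\eqref{eq:jump}. Theorem~\ref{thm:app} gives (i)--(iv), and Lemma~\ref{lem:primal} gives the last claim.
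\end{proof}

We now count iterations, as in \cite{NN}. Let $\tau_t$ be the time of the $t$-th trigger in the network and let $\nu=\sum_i\nu_i$, so that $\nu=n$ in the model of \cite{NN}.

\begin{corollary}\label{cor:iter}
Almost surely, $t^2\Delta(\tau_t)\to0$ and $y(\tau_t)\to y^\star$. If $0<\varepsilon\le C:=3R^2+\Delta_0$ and $\rho\in(0,1)$, then
\[
\mathrm P\big(\Delta(\tau_t)\le\varepsilon\ \text{ for all }t\ge\bar t\,\big)\ge1-\rho,
\qquad \bar t=\Big\lceil17\,\nu\sqrt{C/(\varepsilon\rho)}\,\Big\rceil .
\]
\end{corollary}
\begin{proof}
The variable $\nu\tau_t$ is a sum of $t$ independent standard exponentials. Hence $\nu\tau_t/t\to1$ almost surely, which gives the first claim. Markov's inequality for $e^{-\nu\tau_t}$ gives $\mathrm P(\nu\tau_t\le t/2)\le e^{t/2}2^{-t}\le e^{-t/6}$. This is at most $\rho/2$ for $t=\bar t$, since $\bar t\ge12\sqrt{2/\rho}\ge6\log(2/\rho)$. Apply Theorem~\ref{thm:main}(i) with $\rho/2$. With probability at least $1-\rho$, all $t\ge\bar t$ then satisfy $\Delta(\tau_t)\le(2C/\rho)(12\nu/\bar t)^2\le\varepsilon$.
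\end{proof}

\begin{remark}[Comparison with scalar step-sizes]
Lemma~\ref{lem:smooth} holds with equality for $f_j=\frac{\sigma_j}2|x|^2$. So any scalar block Lipschitz constant $L_i$ that is valid for all admissible costs satisfies $\|s\|_i^2\le L_i|s|^2$, and our norm is never the worse choice. Taking all components of $s$ equal shows that $L_i\ge(|\nbrs_i|+1)/\sigma_i$. (The constant printed in \cite{NN} grows like $\sqrt{|\nbrs_i|}$ for equal $\sigma_j$, and must be enlarged at nodes of high degree.)

The gain can be of order $n$. Consider the complete graph with $\sigma_i=\nu_i=1$, differentiable $f_i$, $g_i=0$ and $y_0=0$, and let $a=(\nabla f_j(x^\star))_j$. The multipliers $\lambda_i^j=a_j/n$, $\mu_i=0$ are optimal and give $R^2\le|a|^2/n$. On the other hand, the map $\lambda\mapsto\xi$ has squared Euclidean norm $2n$, so every $y\in Y^\star$ has $\sum_iL_i|y_i|^2\ge|a|^2/2$.
\end{remark}

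\begin{remark}[Growth conditions]
The algorithm does not use $\gamma$ or $q$. The condition in (iv) holds for some $q$ when all the $f_i$ and $g_i$ are semialgebraic, and with $q=2$ when they are piecewise linear-quadratic, see \cite{BDL,BNPS}. In the latter case the expected gap is $O(\tau^{-4})$. Methods without regularization converge linearly under quadratic growth \cite{SV,NF}, but in general not to $y^\star$, as Remark~\ref{rem:random} shows.
\end{remark}

\section{A worst-case example}
\label{sec:lower}
We show that the bound on the expectation in Theorem~\ref{thm:main}(i) has the right order, using a chain construction of the kind found in \cite{Nes,WS}. Call \emph{span method} an algorithm in which every vector of $\real^d$ held by a node is a linear combination of outputs of earlier oracle calls, made anywhere in the network. The oracles of node $i$ map a vector $v$ that it holds to $\argmin_x\{f_i(x)+v^Tx\}$ or to $\prox_{\alpha g_i}(v)$, for any $\alpha>0$. The first can be called freely, and the second once per trigger of node $i$. Algorithm~\ref{alg:main} and the asynchronous algorithm of \cite{NN}, started at $y_0=0$, are span methods.

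\begin{proposition}
Let $n\ge2$ and $\tau\ge1$. There is a problem on the complete graph, with $\sigma_i=\nu_i=1$ and $y_0=0$, that satisfies Assumption~\ref{ass:mult} and on which the estimates $x_i$ of any span method at time $\tau$ obey
\[
\E\sum_i\frac12|x_i-x^\star|^2\ge\frac{R^2+\Delta_0}{250\,\tau^2}>0 .
\]
\end{proposition}
\begin{proof}
Let $d=\lceil4\tau\rceil\le5\tau$, and let $b_1,\dots,b_d$ be the standard basis of $\real^d$. Take $f_i=\frac12|x|^2$ for all $i$, $g_i=0$ for $i\ge3$, and $g_i=I_{X_i}$ for $i=1,2$, where
\[
X_1=\{x: b_1^Tx=1,\ (b_{k+1}-b_k)^Tx=0\text{ for even }k\},\qquad
X_2=\{x:(b_{k+1}-b_k)^Tx=0\text{ for odd }k\},
\]
with $1\le k<d$. The only feasible point is $x^\star=(1,\dots,1)$, and $\Delta_0=nd/2$. Write
\[
x^\star=d\,b_1+\sum_{k=1}^{d-1}(d-k)(b_{k+1}-b_k)=m_1+m_2,
\]
where $m_2$ collects the terms with odd $k$. Each $m_i$ is normal to $X_i$ and has entries of modulus at most $d$. For $i=1,2$ set $\mu_i=-nm_i$ and $\lambda_i^j=m_i$, and set the other blocks to zero. Then $\xi_j=-x^\star$ and $\mu_j\in\partial g_j(x^\star)$ for every $j$, so Assumption~\ref{ass:mult} holds and this point belongs to $Y^\star$. Hence $R^2\le n(|m_1|^2+|m_2|^2)\le2nd^3$, and $R^2+\Delta_0\le\frac52nd^3$.

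Suppose that all vectors held so far are supported on the first $k$ coordinates. Only a projection on $X_1$ or $X_2$ can enlarge this support, and it adds at most coordinate $k+1$. Nodes $1$ and $2$ trigger $2\tau$ times on average up to time $\tau$. The expected error is therefore at least
\[
\frac n2(d-2\tau)\ge\frac{nd}4\ge\frac{R^2+\Delta_0}{10d^2}\ge\frac{R^2+\Delta_0}{250\,\tau^2}.\qedhere
\]
\end{proof}

\section{Conclusions}
We have equipped the asynchronous dual proximal gradient with momentum and with a vanishing attraction to the initial point, both driven by the elapsed time. The resulting algorithm has the optimal worst-case order among span methods, converges almost surely as $o(1/t^2)$ on every instance, and computes multipliers whose limit does not depend on the activation order. Two limitations remain: the nodes need a common measure of elapsed time, and $\bar t$ depends on the confidence through $\rho^{-1/2}$, whereas the dependence is logarithmic for the non-accelerated method of \cite{RT}.

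\appendix
\numberwithin{equation}{section}

\section{Accelerated randomized coordinate descent with vanishing regularization}
We consider the minimization of $\Gamma=\Phi+\Psi$ over a finite-dimensional space divided into $n$ blocks. Block $i$ carries an inner-product norm $\|\cdot\|_i$. We let $\|y\|^2=\sum_i\|y_i\|_i^2/\nu_i^2$ and denote the corresponding inner product by $\langle\cdot,\cdot\rangle$.

\begin{assumption}\label{ass:app}
The function $\Phi$ is convex and continuously differentiable, and
\[
\Phi(y+U_is)\le\Phi(y)+\nabla_i\Phi(y)^Ts+\tfrac12\|s\|_i^2\qquad\text{for all }y,\ i,\ s.
\]
Moreover, $\Psi(y)=\sum_i\psi_i(y_i)$ with each $\psi_i$ proper, closed and convex, the set $Y^\star$ of minimizers of $\Gamma$ is nonempty, and $y_0\in\dom\Psi$.
\end{assumption}

Let $N_1,\dots,N_n$ be independent Poisson processes with rates $\nu_i\ge1$, and let $y(0)=z(0)=y_0$. Between triggers,
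\begin{equation}\label{eq:flow}
\dot y=\theta\,(z-y),\qquad\dot z=0 .
\end{equation}
When $N_i$ jumps, only block $i$ changes, according to
\begin{equation}\label{eq:jump}
z_i^+=\argmin_v\Big\{h_i(v)+\frac{\theta_i}2\|v-z_i\|_i^2\Big\},\qquad y_i^+=y_i+\theta_i(z_i^+-z_i),
\end{equation}
where $h_i(v)=\nabla_i\Phi(y)^Tv+\psi_i(v)+\frac{\theta_i^2}2\|v-y_{0,i}\|_i^2$.

We keep the notation \eqref{eq:ystar} and translate the space so that $y_0=0$. We repeatedly use $\dot\theta=-\theta^2/6$. For $\eta>0$ define
\[
\Gamma_\eta=\Gamma+\frac\eta2\|\cdot\|^2,\qquad u_\eta=\argmin\Gamma_\eta,\qquad p(\eta)=\min\Gamma_\eta,\qquad r(\eta)=R^2-\|u_\eta\|^2 .
\]
The first lemma gathers classical properties of the Tikhonov path $u_\eta$.

\begin{lemma}\label{lem:path}
We have $\|u_\eta-y^\star\|^2\le r(\eta)\le R^2$, and $r$ is nondecreasing with $r(0^+)=0$. The path is locally Lipschitz, and $2\eta\|du_\eta/d\eta\|^2\le r'(\eta)$ for almost every $\eta$. Finally, $p'(\eta)=\frac12\|u_\eta\|^2$.
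\end{lemma}
\begin{proof}
With subgradients taken for $\langle\cdot,\cdot\rangle$, we have $-\eta u_\eta\in\partial\Gamma(u_\eta)$ and $0\in\partial\Gamma(y^\star)$. Monotonicity gives
\[
\langle u_\eta,y^\star-u_\eta\rangle\ge0,\qquad
\eta\|u_\eta-u_{\eta'}\|^2\le(\eta'-\eta)\langle u_{\eta'},u_\eta-u_{\eta'}\rangle .
\]
The first inequality yields $\|u_\eta-y^\star\|^2\le r(\eta)$, and so $\|u_\eta\|\le R$. The second then yields $\|u_\eta-u_{\eta'}\|\le R|\eta-\eta'|/\eta$. Dividing it by $(\eta-\eta')^2$ and letting $\eta'\to\eta$ at a point of differentiability gives $\eta\|du_\eta/d\eta\|^2\le-\langle u_\eta,du_\eta/d\eta\rangle=r'(\eta)/2$. In particular $r$ is nondecreasing.

From $\Gamma_\eta(u_\eta)\le\Gamma_\eta(y^\star)$ we get
\begin{equation}\label{eq:bias}
\Gamma(u_\eta)-\Gamma^\star\le\tfrac12\eta\, r(\eta).
\end{equation}
Thus each cluster point of $u_\eta$ as $\eta\to0$ is a minimizer of norm at most $R$, i.e., it equals $y^\star$. So $r(0^+)=0$. Lastly, $p$ is concave and has the supergradient $\frac12\|u_\eta\|^2$, which is continuous in $\eta$.
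\end{proof}

As in \cite{FR}, we represent $y_i$ as an average of past values of $z_i$. Define finitely supported measures $\pi_i$ by $\pi_i(0)=\delta_{0}$, by $\dot\pi_i=\theta(\delta_{z_i}-\pi_i)$ between triggers, and by $\pi_i^+=\pi_i+\theta_i(\delta_{z_i^+}-\delta_{z_i})$ at the triggers of block $i$.

\begin{lemma}\label{lem:measure}
At all times, $\pi_i$ is a probability measure on $\dom\psi_i$ with mean $y_i$.
\end{lemma}
\begin{proof}
The total mass stays equal to one, the mean obeys the same equations as $y_i$, and all values of $z_i$ lie in $\dom\psi_i$. It remains to check that $\pi_i\ge\theta_i\delta_{z_i}$, which holds initially. Between triggers, $\pi_i$ is a convex combination of its earlier value and $\delta_{z_i}$, while $\theta_i\le1$ decreases, so the inequality persists. At a trigger, $\pi_i-\theta_i\delta_{z_i}$ does not change.
\end{proof}

Along the process we set $\eta=\theta^2$, $u=u_\eta$ and $e=z-u$. Let
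\[
P=\sum_i\int\psi_i\,d\pi_i,\qquad Q=\sum_i\frac1{\nu_i^2}\int\|v\|_i^2\,d\pi_i(v),\qquad
H=\Phi(y)+P+\frac\eta2Q-p(\eta).
\]
Jensen's inequality gives $P\ge\Psi(y)$ and $Q\ge\|y\|^2$, and hence
\begin{equation}\label{eq:H}
H\ge\Gamma_\eta(y)-p(\eta)\ge\frac\eta2\|y-u\|^2 .
\end{equation}
Our Lyapunov function and its deterministic error term are
\[
W=\frac H{\theta^2}+\sum_i\frac{1+\theta_i}{2\nu_i^2}\|e_i\|_i^2,\qquad
\chi=\frac\theta6\big(r(3\eta)-r(\eta)\big)-\frac{d}{d\tau}r(\eta).
\]
Both are nonnegative. By Lemma~\ref{lem:path}, $W$ is absolutely continuous between triggers.

\begin{lemma}\label{lem:lyap}
Let $S_i=h_i(z_i)-h_i(u_i)$ and $J_i=-\dfrac{S_i}{\nu_i\theta}-\dfrac{\theta_i}{2\nu_i^2}\|e_i\|_i^2$. At a trigger of block $i$ we have $W^+-W\le J_i$. Between triggers, almost everywhere,
\begin{equation}\label{eq:drift}
\dot W+\sum_i\nu_iJ_i\le-\frac{5\theta}{12}W+\chi .
\end{equation}
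Moreover, $W(0)\le\Delta_0+R^2-r(1)$ and $\int_0^\infty\chi\,d\tau\le R^2+r(1)$.
\end{lemma}
\begin{proof}
\emph{Jumps.} Let $s=z_i^+-z_i$. Assumption~\ref{ass:app} and the update of $\pi_i$ give
\[
H^+-H\le\theta_i\Big(h_i(z_i^+)-h_i(z_i)+\frac{\theta_i}2\|s\|_i^2\Big).
\]
The function minimized in \eqref{eq:jump} is $\theta_i(1+\theta_i)$-strongly convex, so
\[
h_i(z_i^+)+\frac{\theta_i}2\|s\|_i^2\le h_i(u_i)+\frac{\theta_i}2\|e_i\|_i^2-\frac{\theta_i(1+\theta_i)}2\|e_i^+\|_i^2 .
\]
Since $\theta_i=\theta/\nu_i$, we obtain
\[
\frac{H^+-H}{\theta^2}\le-\frac{S_i}{\nu_i\theta}+\frac{\|e_i\|_i^2-(1+\theta_i)\|e_i^+\|_i^2}{2\nu_i^2}.
\]
Adding the change of the second term of $W$ gives $W^+-W\le J_i$. With $S=\sum_iS_i$, we also have
\begin{equation}\label{eq:sumJ}
\sum_i\nu_iJ_i=-\frac S\theta-\frac\theta2\|e\|^2 .
\end{equation}

\emph{Drift of the first term.} From $\dot\eta=-\theta^3/3$ and $p'(\eta)=\frac12\|u\|^2$,
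\[
\dot H=\theta\Big[\nabla\Phi(y)^T(z-y)+\Psi(z)+\frac\eta2\|z\|^2-P-\frac\eta2Q\Big]+\frac{\theta^3}6\big(\|u\|^2-Q\big).
\]
The bracket is at most $S-H$, because $\nabla\Phi(y)^T(u-y)\le\Phi(u)-\Phi(y)$. To bound the last term we compare with the path at $3\eta$:
\[
H+p(\eta)+\eta Q\ \ge\ \Gamma_{3\eta}(y)\ \ge\ \Gamma_{3\eta}(u_{3\eta})\ =\ \Gamma_\eta(u_{3\eta})+\eta\|u_{3\eta}\|^2\ \ge\ p(\eta)+\eta\|u_{3\eta}\|^2 .
\]
Therefore $\|u\|^2-Q\le H/\theta^2+r(3\eta)-r(\eta)$. As the derivative of $\theta^{-2}$ is $\frac\theta3\theta^{-2}$ and $1-\frac13-\frac16=\frac12$, it follows that
\begin{equation}\label{eq:d1}
\frac d{d\tau}\frac H{\theta^2}\le\frac S\theta-\frac\theta2\,\frac H{\theta^2}+\frac\theta6\big(r(3\eta)-r(\eta)\big).
\end{equation}

\emph{Drift of the second term.} We have $\dot e=-\dot u$ and $\dot\theta_i=-\theta\theta_i/6$. By Young's inequality,
\[
\frac d{d\tau}\Big(\frac{1+\theta_i}2\|e_i\|_i^2\Big)
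\le-\frac{\theta\theta_i}{12}\|e_i\|_i^2+(1+\theta_i)\Big(\frac\theta{12}\|e_i\|_i^2+\frac3\theta\|\dot u_i\|_i^2\Big)
\le\frac\theta{12}\|e_i\|_i^2+\frac6\theta\|\dot u_i\|_i^2 .
\]
Lemma~\ref{lem:path} gives $\|\dot u\|^2\le\dot\eta^2r'(\eta)/(2\eta)=-\frac\theta6\frac d{d\tau}r(\eta)$. Hence
\begin{equation}\label{eq:d2}
\frac d{d\tau}\sum_i\frac{1+\theta_i}{2\nu_i^2}\|e_i\|_i^2\le\frac\theta{12}\|e\|^2-\frac d{d\tau}r(\eta).
\end{equation}
Adding \eqref{eq:sumJ}, \eqref{eq:d1} and \eqref{eq:d2} bounds the left-hand side of \eqref{eq:drift} by $-\frac\theta2H/\theta^2-\frac{5\theta}{12}\|e\|^2+\chi$. Since $H\ge0$ and $W\le H/\theta^2+\|e\|^2$, this proves \eqref{eq:drift}.

\emph{Initial value and total error.} At $\tau=0$ we have $\eta=1$, $H=\Gamma(0)-p(1)\le\Delta_0$ and $\|e\|^2=R^2-r(1)$, which bounds $W(0)$. The last term of $\chi$ integrates to $r(1)$. For the other one, $d\eta/\eta=-\frac\theta3d\tau$ and $0\le r\le R^2$ give
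\[
\int_0^\infty\frac\theta6\big(r(3\eta)-r(\eta)\big)d\tau
=\frac12\lim_{a\to0}\Big(\int_1^3\frac{r(\eta)}\eta\,d\eta-\int_a^{3a}\frac{r(\eta)}\eta\,d\eta\Big)
\le\frac{\log3}2R^2\le R^2 .\qedhere
\]
\end{proof}

The next step is a continuous-time form of the argument of Robbins and Siegmund \cite{RS}. It uses two standard facts. If $K$ is predictable and $\int_0^\tau|K|\,ds<\infty$ almost surely for every $\tau$, then $\int_0^\tau K\,(dN_i-\nu_ids)$ is a local martingale \cite[Chapter~II]{Bre}. A nonnegative local martingale $X$ with deterministic initial value is a supermartingale, so it has a finite limit almost surely and $\mathrm P(\sup X>X(0)/\rho)\le\rho$.

\begin{lemma}\label{lem:W}
Almost surely $W(\tau)\to0$. For $\rho\in(0,1)$, we have $\sup_\tau W(\tau)\le(\Delta_0+2R^2)/\rho$ with probability at least $1-\rho$. Furthermore,
\begin{equation}\label{eq:EW}
\E\,W(\tau)\le\theta(\tau)^{5/2}\Big(W(0)+\int_0^\tau\theta^{-5/2}\chi\,ds\Big)\le\theta(\tau)^{5/2}\Delta_0+2R^2,
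\end{equation}
and $\E\,W(\tau)\to0$.
\end{lemma}
\begin{proof}
Evaluate $J_i$ at the left limits of $(y,z)$, so that it is predictable. Almost every path of $J_i$ is bounded on bounded intervals. Indeed, such an interval contains finitely many triggers, and the values $\psi_i(u_i)$ are bounded: each is bounded below on the ball of radius $R$, and their sum is bounded above by \eqref{eq:bias}. Thus $M(\tau)=\sum_i\int_0^\tau J_i\,(dN_i-\nu_ids)$ is a local martingale. By Lemma~\ref{lem:lyap},
\begin{equation}\label{eq:decomp}
W(\tau)+A(\tau)=W(0)+\int_0^\tau\chi\,ds+M(\tau),
\end{equation}
where $A(0)=0$ and $A(\tau)-\int_0^\tau\frac{5\theta}{12}W\,ds$ is nondecreasing.

The local martingale $X=W(0)+\int_0^\infty\chi\,ds+M$ satisfies $X\ge W+A\ge W\ge0$ and $X(0)\le\Delta_0+2R^2$. This gives the bound on $\sup W$. Almost surely $X$ has a finite limit, and so does the nondecreasing process $A\le X$. By \eqref{eq:decomp}, $W$ converges. Its limit is zero because $\int_0^\infty\theta W\,ds<\infty$ while $\int_0^\infty\theta\,ds=\infty$.

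The derivative of $\theta^{-5/2}$ is $\frac{5\theta}{12}\theta^{-5/2}$, so integration by parts in \eqref{eq:decomp} gives
\[
0\le\theta(\tau)^{-5/2}W(\tau)\le W(0)+\int_0^\tau\theta^{-5/2}\chi\,ds+\int_0^\tau\theta^{-5/2}dM .
\]
The last term is a local martingale that is bounded below by a constant on each bounded interval, and so its expectation is nonpositive. This proves the first inequality in \eqref{eq:EW}. The second follows from Lemma~\ref{lem:lyap}, since $\theta(\tau)\le\theta(s)\le1$ for $s\le\tau$. Finally, $\E\,W(\tau)\to0$ by dominated convergence, as $\chi$ is integrable.
\end{proof}

\begin{theorem}\label{thm:app}
Under Assumption~\ref{ass:app}, the process \eqref{eq:flow}--\eqref{eq:jump} satisfies statements (i)--(iv) of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
By \eqref{eq:H} and $p(\eta)\le\Gamma_\eta(y^\star)$,
\begin{equation}\label{eq:gap1}
\Delta\le\Gamma_\eta(y)-\Gamma^\star\le\theta^2\big(W+\tfrac12R^2\big).
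\end{equation}
Statement (i) follows from Lemma~\ref{lem:W}.

Next, write $\Gamma=\frac32\Gamma_\eta-\frac12\Gamma_{3\eta}$, and use \eqref{eq:gap1} together with $\Gamma_{3\eta}(y)\ge p(3\eta)\ge\Gamma^\star+\frac{3\eta}2\|u_{3\eta}\|^2$. This gives the first of the bounds
\begin{equation}\label{eq:gap2}
\frac\Delta{\theta^2}\le\frac32W+\frac34r(3\eta),\qquad\|y-y^\star\|^2\le4W+2r(\eta).
\end{equation}
The second comes from $\|y-u\|^2\le2W$, see \eqref{eq:H}, and from $\|u-y^\star\|^2\le r(\eta)$. Since $r(0^+)=0$ and $W\to0$ almost surely and in mean, we obtain (ii) and (iii).

For (iv), take any $\eta>0$ and let $D=\dist(u_\eta,Y^\star)$. All minimizers have norm at least $R$, so $R-\|u_\eta\|\le D$ and $r(\eta)\le2RD$. The growth condition applies to $u_\eta$, and with \eqref{eq:bias} it gives $\gamma D^q\le\eta RD$. Hence
\[
r(\eta)\le2R\,(\eta R/\gamma)^{1/(q-1)} .
\]
Put $m=2/(q-1)\le2$, so that $r(3\theta^2)=O(\theta^m)$. Integrating the last term of $\chi$ by parts,
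\[
\int_0^\tau\theta^{-5/2}\chi\,ds\le r(1)+\int_0^\tau\theta^{-3/2}\Big(\frac16r(3\theta^2)+\frac5{12}r(\theta^2)\Big)ds=O\big(\theta(\tau)^{m-5/2}\big),
\]
because $m<5/2$. By \eqref{eq:EW}, $\E\,W=O(\theta^m)$. Then \eqref{eq:gap2} gives $\E\,\Delta=O(\theta^{2+m})$ and $\E\|y-y^\star\|^2=O(\theta^m)$, which is (iv).
\end{proof}

\end{document}
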